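# On the Computational Threshold of Sparse Estimation from Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models are fitted by estimating equations that come with no convex loss function. Zhang, Lu and Wang (2010) obtained sparse estimates from such equations by penalizing a quadratic form. Their algorithm starts from the unpenalized root, so it needs more observations than parameters. We show that for general estimating equations a requirement of this order cannot be removed unless NP = RP.

We consider $d$ smooth equations with sub-exponential noise and an $s$-sparse root, whose population version is uniformly well conditioned on a ball and large near its boundary. When the sample size $n$ exceeds a sufficiently large multiple of $d$, a one-pass algorithm attains the optimal rate $\{s\log(ed/s)/n\}^{1/2}$. Conversely, let $s=\lceil d^{\eta}\rceil$ with $0<\eta<1$. For every $M$ we construct hard equations of this kind, with regularity constants that depend on $M$ but not on $d$. Unless NP = RP, no polynomial-time procedure using at most $Md$ observations improves appreciably on the zero estimate in the worst case. Nor can it screen down to $o(d)$ variables and be sure of keeping a fixed expected fraction of the important ones.

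A search over sparse vectors is consistent with far fewer observations. Its cost $\exp\{O(s\log(ed/s))\}$ is optimal up to the constant in the exponent. This holds unconditionally among procedures that only evaluate the equations and their derivatives, and among all procedures under the randomized exponential time hypothesis. The hard equations are specially constructed and are not those of a transformation model.

**Key words and phrases:** Computational complexity; Estimating equations; High-dimensional data; Screening; Variable selection

## 1. Introduction

Estimating equations are widely used when a likelihood is unavailable or awkward. A leading example in survival analysis is the linear transformation model $H(T)=-\beta'\mathbf Z+\varepsilon$, with $H$ unknown and increasing, for which Chen et al. (2002) derived martingale equations. In the basic general formulation, one observes independent copies $W_1,\dots,W_n$ of $W$, and the parameter $\beta_0\in\mathbb R^d$ is determined by

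$$G(\beta_0)=0,\qquad G(\beta)=E\,g(W,\beta), \tag{1.1}$$

where $g$ is a known function with values in $\mathbb R^d$. We study the estimation of $\beta_0$ and of the important set $\mathscr A=\{j:\beta_{0j}\ne0\}$ when $|\mathscr A|\le s$. Throughout,

$$k=s\log(ed/s).$$

Zhang et al. (2010) identified the absence of a convenient loss as a main obstacle to variable selection in transformation models. They penalized a weighted quadratic form in the profiled score, and offered this as a general framework for turning estimating equations into a loss. Related proposals are due to Fu (2003), Wang and Leng (2007) and Johnson et al. (2008). The algorithm of Zhang et al. (2010) begins by solving all $d$ equations, and their theory has $d$ fixed. In their microarray example, 7,399 genes are first reduced to 50 by marginal screening.

For a well-conditioned convex loss, no such reduction is needed. About $s\log d$ observations suffice for a fast and accurate estimator, and restricted forms of convexity are enough (Jain et al., 2014; Loh and Wainwright, 2015). Convex programs are also available for linear estimating equations with $d\gg n$ (Gautier and Tsybakov, 2012; Caner and Kock, 2018). For nonlinear equations with $d\gg n$, Fan and Liao (2014), Chang et al. (2018) and Belloni et al. (2018) give statistical guarantees for suitable local or global solutions of nonconvex programs. They do not give a polynomial-time method for finding those solutions. This leaves the question behind the framework of Zhang et al. (2010): can every regular estimating equation be converted into a tractable sparse estimator when $d\gg n$?

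We answer this question negatively, assuming NP $\ne$ RP, and locate the threshold up to constants. Under the regularity conditions of Section 2.2, our results are as follows.

(i) If $n\ge Cd$, the optimal sparse rate is attained in one pass through the data. If $n\gg\sqrt{dk}$, a search of cost $ne^{Ck}$ is consistent.

(ii) Let $n\le Md$ and $s=\lceil d^\eta\rceil$, and let the regularity constant be large enough in terms of $M$. Then even weakly informative estimation or screening is NP-hard under randomized reductions. This holds although the population equation has a unique root and a well-conditioned Jacobian throughout the parameter ball. At the root, both the Jacobian and the variance of $g$ equal the identity.

(iii) In the setting of (ii), the exponent $k$ of the search cannot be improved. This is unconditional for procedures that only evaluate $g$ and its Jacobian. For arbitrary procedures it follows from the randomized exponential time hypothesis.

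Earlier computational lower bounds in sparse estimation are of a different kind. That of Zhang et al. (2014) for linear regression needs an ill-conditioned design. That of Berthet and Rigollet (2013) for principal components rests on an average-case conjecture and separates sample sizes of roughly $s$ and $s^2$.

Closest in method are two works on specially constructed classification problems. Decatur et al. (2000) combined one-way functions with codes for the wire-tap channel of Wyner (1975). Blanc et al. (2025) encoded NP witnesses by error-correcting codes. Their bounds apply even to improper learning; they exclude logarithmic sample sizes under NP $\ne$ RP, and linear ones under an exponential time hypothesis. We borrow both coding ideas, as well as the use of codes to build hard Lipschitz maps in the Euclidean norm (Rubinstein, 2016). The new step is to carry out such a reduction inside a regular estimation problem. The population map must be invertible with dimension-free constants, while its unbiased estimate must be computable without the witness.

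Section 2 gives the estimators and their error bounds. Section 3 contains the main theorem and the construction of the hard equations. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2. Sparse Estimation from General Estimating Equations

### 2.1. Methods

Let $g(W,\cdot)$ be continuously differentiable, and write $J(W,\beta)=\partial g/\partial\beta'$, $A(\beta)=EJ(W,\beta)$ and $V=\operatorname{Var}g(W,\beta_0)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_r$ the $L_r$ norm of a random variable.

For a batch $I$ of observations, let $U_I(\beta)$ and $A_I(\beta)$ be the averages of $g$ and $J$ over $I$. For two disjoint batches of equal size, put

$$D(\beta)=U_I(\beta)'U_{I^*}(\beta),\qquad S(\beta)=A_I(\beta)'U_{I^*}(\beta). \tag{2.1}$$

These are unbiased for $\|G(\beta)\|^2$ and for the gradient of $\|G(\beta)\|^2/2$. Splitting a quadratic form in this way is familiar from instrumental variables (Angrist and Krueger, 1995; Schur et al., 2026).

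Let $K\ge1$ be the regularity constant of Section 2.2. Define

$$\epsilon_n=\sqrt{k/n}+\sqrt{dk}/n,\qquad \nu=\frac1{8K^4},\qquad s'=s+\lceil s/\nu^2\rceil,$$

and $T_1=\lceil\nu^{-1}\log(2K^{12})\rceil$, $T_2=\lceil\nu^{-1}\log(1/\epsilon_n)\rceil$. Let $\Pi$ keep the $s'$ entries of a vector that are largest in absolute value and set the others to zero. If $s'\ge d$, it is the identity. Every iteration below uses two new batches.

**ALGORITHM:**

**step 1:** Choose an initial value in one of three ways.

- *Gradient start.* From $\beta=0$, repeat $\beta\leftarrow\beta-S(\beta)/(2K^2)$ a total of $T_1$ times, with batches of size $\lfloor n/(4T_1)\rfloor$.
- *Grid start.* With one pair of batches of size $\lfloor n/4\rfloor$, minimize $D$ over the $s$-sparse points of the unit ball whose coordinates are multiples of $K^{-6}/(2\sqrt s)$.
- *Zero start.* Take $\beta=0$.

**step 2:** For $j=T_2,T_2-1,\dots,1$, set $\beta\leftarrow\Pi\{\beta-S(\beta)/(2K^2)\}$, with batches of size $b_j=\lfloor n/(8j^2)\rfloor$. Call the result $\widehat\beta_n$.

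Each step uses at most half of the sample. Step 2 is iterative hard thresholding with an enlarged support, as in Jain et al. (2014).

### 2.2. Theoretical Properties

Fix $R\ge4$ and let $\mathcal B=\{\beta:\|\beta\|\le R+1\}$. We impose the following conditions.

(c1) $G(\beta_0)=0$, $\|\beta_0\|\le1$ and $|\mathscr A|\le s$, where $1\le s\le d$.

(c2) For $\beta_1,\beta_2\in\mathcal B$,
$$\|G(\beta_1)-G(\beta_2)\|\ge\|\beta_1-\beta_2\|/K,\qquad \|A(\beta_1)-A(\beta_2)\|\le K\|\beta_1-\beta_2\|.$$

(c3) For $\beta\in\mathcal B$, unit vectors $u,v$ and $r\ge1$, $\ \|u'g(W,\beta)\|_r\le Kr$ and $\|u'J(W,\beta)v\|_r\le Kr$.

(c4) $\|G(\beta)\|>\|G(0)\|+1$ whenever $R<\|\beta\|\le R+1$.

By (c2) and (c3), $\|G\|\le K$ on $\mathcal B$, and all singular values of $A$ lie in $[1/K,K]$ there. In particular, $\beta_0$ is the only stationary point of $\|G\|^2$ in $\mathcal B$. Condition (c4) keeps the gradient start inside $\mathcal B$.

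**THEOREM 1** *Assume (c1)–(c4). There is a constant $C$, depending only on $K$, such that each of the following bounds holds with probability at least $1-e^{-k}$.*

- **i.** *If $n\ge Cd$, the gradient start gives $\|\widehat\beta_n-\beta_0\|\le C\sqrt{k/n}$. It evaluates $g$ or $J$ at most once per observation.*
- **ii.** *If $n\ge C\sqrt{dk}$, the grid start gives $\|\widehat\beta_n-\beta_0\|\le C\epsilon_n$, with at most $ne^{Ck}$ evaluations.*
- **iii.** *If $G$ is affine and $n\ge C\sqrt{dk}$, the zero start gives $\|\widehat\beta_n-\beta_0\|\le C\epsilon_n$.*
- **iv.** *Suppose that $(\beta-\beta_0)'G(\beta)\ge\|\beta-\beta_0\|^2/K$ on $\mathcal B$ and $n\ge Ck$. In step 2, replace $S(\beta)/(2K^2)$ by $U_I(\beta)/K^3$ and $\epsilon_n$ by $\sqrt{k/n}$. Then the zero start gives $\|\widehat\beta_n-\beta_0\|\le C\sqrt{k/n}$.*

Remark 1: The rate in part (i) is minimax already for a sparse normal mean, where $g=\beta-W$ (see Raskutti et al., 2011). The scale $\sqrt d/n$ in $\epsilon_n$ is known from the theory of many weak instruments (Mikusheva and Sun, 2022). Parts (iii) and (iv) are included for comparison with the next section. Part (iv) covers the gradient of a strongly convex loss, a case that is well known.

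## 3. Computational Lower Bound

### 3.1. Main Results

For a given $g$, let $\mathcal P$ be the set of laws of $W$ that satisfy (c1)–(c4) and also

$$A(\beta_0)=V=I_d,\qquad s/4<|\mathscr A|\le s,\qquad \beta_{0j}=|\mathscr A|^{-1/2}\ \ (j\in\mathscr A).$$

On $\mathcal P$ the zero estimate has squared error one, and a randomly chosen set of $m$ variables contains on average a fraction $m/d$ of $\mathscr A$. We call a possibly randomized procedure *$\kappa$-informative* if it returns either an estimate $\widehat\beta$ with

$$\sup_{\mathcal P}E\|\widehat\beta-\beta_0\|^2\le1-\frac{8s}{d}-\kappa, \tag{3.1}$$

or a set $\widehat{\mathscr A}$ with

$$\inf_{\mathcal P}E\left\{\frac{|\widehat{\mathscr A}\cap\mathscr A|}{|\mathscr A|}-\frac{8|\widehat{\mathscr A}|}{d}\right\}\ge\kappa. \tag{3.2}$$

When $s=o(d)$, both requirements are far weaker than consistency. An *evaluation* returns $g(W_i,\beta)$ and $J(W_i,\beta)$ at an adaptively chosen pair $(i,\beta)$.

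**THEOREM 2** *There are absolute constants $c,C,s_0>0$ and estimating functions $g=g_{d,s}$, defined for $s_0\le s\le d/512$, with the following properties. One polynomial-time algorithm computes $g$ and $J$ exactly at rational arguments. For every integer $M\ge1$ and every $R\ge4$ there is $K=K(M,R)$ such that, if $n\le Md$, $\kappa\ge e^{-cd}$ and a procedure is $\kappa$-informative, then:*

- **i.** *If the procedure sees the data only through at most $T$ evaluations, then $T\ge\kappa\,2^{ck}/(8d)$.*
- **ii.** *If the procedure has full access to the data and to the definition of $g$, and runs in time $T$, then it yields a randomized algorithm with one-sided error that decides 3-SAT on up to $ck$ variables in time $(MdT/\kappa)^C$.*

Recall that NP $\ne$ RP means that 3-SAT has no randomized polynomial-time algorithm with one-sided error. The randomized exponential time hypothesis asserts that, for some $c_*>0$, 3-SAT on $N$ variables cannot be solved in randomized time $O(2^{c_*N})$ (Calabro et al., 2008).

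**COROLLARY 1** *Take $g$ and $K$ from Theorem 2. Let $s=s(d)\le d/512$ and $n=n(d)\le Md$ be computable in time polynomial in $d$.*

- **i.** *Suppose that $s\ge d^\eta$ for some $\eta>0$ and that NP $\ne$ RP. Then for every $a>0$, no polynomial-time procedure is $d^{-a}$-informative for all large $d$.*
- **ii.** *Suppose that $s\to\infty$, that $s(d+1)\le2s(d)$, and that the randomized exponential time hypothesis holds. Then for some $c'>0$, no procedure with running time $e^{c'k}$ is $e^{-c'k}$-informative for all large $d$.*

Remark 2: Take $s=\lceil d^{1/3}\rceil$. A strongly convex loss gives a fast consistent estimator once $n\gg d^{1/3}\log d$. Any equation satisfying (c1)–(c4) gives a consistent estimator once $n\gg d^{2/3}(\log d)^{1/2}$. But unless NP = RP, the sample size needed in polynomial time over the class with $K=K(M,R)$ lies between $Md$ and $C(K)d$. That is the order needed with no sparsity at all.

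Remark 3: Corollary 1 does not restrict the form of the procedure. It covers every polynomial-time method that builds a loss from the equations, adds a penalty, and returns a minimizer or a stationary point. By (3.2), it also covers a preliminary screening step. In the worst case, a polynomial-time screen that retains $o(d)$ variables cannot keep a fixed expected fraction of $\mathscr A$.

### 3.2. The Hard Estimating Equations

The root will encode the solution of a satisfiability problem. The path from the origin to the root, along which $G$ shrinks linearly to zero, first travels to the neighborhood of a dense vector $\theta$ and then returns to the sparse vectors. Finding $\theta$ from the data takes a number of observations proportional to $d$.

We use the following consequence of Justesen (1972). There are absolute constants $\rho\in(0,1)$ and $\delta\in(0,1/4]$, which we take to be rational, such that for all large $N$ one can construct in polynomial time a linear map

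$$\mathrm{Enc}_N:\mathbb F_2^{\lfloor\rho N\rfloor}\to\mathbb F_2^N$$

with a polynomial-time decoder that corrects any $2\delta^2N$ errors. We may assume that no coordinate of $\mathrm{Enc}_N$ vanishes identically. To arrange this and to obtain every length, restrict a Justesen code of length between a constant multiple of $N$ and $N$ to a subspace, delete its zero coordinates, and pad by repeating a remaining coordinate.

Let $q$ and $s_1$ be the largest powers of 4 not exceeding $d/2$ and $s$. Put

$$h=\log_2(q/s_1),\qquad \ell=h\lfloor\rho s_1\rfloor,\qquad \ell'=\lfloor\rho q\rfloor.$$

Then $q>d/8$, $s_1>s/4$ and $h\ge6$. For $s_0$ large and $c$ small,

$$ck\le\ell\le\rho q/8,\qquad \ell'\ge7\rho q/8. \tag{3.3}$$

Write $\beta=(x,y,w)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^{d-2q}$.

*Sparse codewords.* Index the coordinates of $x$ by pairs $(j,a)$ with $1\le j\le s_1$ and $a\in\mathbb F_2^h$. Split $m\in\mathbb F_2^\ell$ into $h$ equal pieces and apply $\mathrm{Enc}_{s_1}$ to each. Let $L_jm\in\mathbb F_2^h$ collect the $j$th bits of these $h$ codewords. Each $L_j$ is linear and surjective. Let $v_m$ be the unit vector with entry $s_1^{-1/2}$ at the positions $(j,L_jm)$ and zero elsewhere.

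*Dense codewords.* For $\omega\in\mathbb F_2^{\ell'}$, let $\theta_\omega$ be the unit vector with entries $q^{-1/2}(-1)^{\mathrm{Enc}_q(\omega)_j}$.

*Cutoffs.* Let $\chi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Define

$$\tau_m(x)=v_m'x-\delta^{-2}\{\|x\|^2-(v_m'x)^2\},\qquad \alpha_m(x)=\chi\{4\tau_m(x)-1\},$$

$$\phi_\omega(y)=\chi(2-\delta^{-2}\|y-\theta_\omega\|^2).$$

*The estimating function.* An observation is $W=(\mathcal C,B,z,\xi,\zeta)$. Here $\mathcal C:\mathbb F_2^\ell\to\{0,1\}$ is a Boolean circuit of size at most $d^4$, $B\in\mathbb F_2^{\ell\times\ell'}$, $z\in\mathbb F_2^\ell$, $\xi\in\mathbb Z^q$ and $\zeta\in\{-1,1\}^d$. Put

$$F_m(y)=\sum_{\omega:\,z+B\omega=m}\phi_\omega(y),\qquad \Psi(x)=1-\sum_m\mathcal C(m)\,\chi\{4\tau_m(x)-2\},$$

$$Q(x,y)=1-\delta^{-2}\{\|y\|^2-2\Psi(x)\,\xi'y+\Psi(x)^2\},$$

and

$$g(W,\beta)=\zeta+\begin{pmatrix}x-\sum_m\mathcal C(m)\big[\{1-\alpha_m(x)\}F_m(y)+\alpha_m(x)Q(x,y)\big]v_m\\[2pt] y-\Psi(x)\,\xi\\[2pt] w\end{pmatrix}. \tag{3.4}$$

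The sums have exponentially many terms, but the decoders locate the only ones that can be nonzero. The term $Q$ serves two purposes. It makes the population map invertible, and it is linear in $\xi$, so it can be computed without knowing the mean of $\xi$.

*The laws.* Let $\sigma$ be the least integer with $\sigma^2\ge32M/\rho$. Suppose that $\mathcal C$ has exactly one satisfying assignment $m_*$, and fix $B$ and $\omega_*$. Under $P_{\mathcal C,B,\omega_*}$, the components $\mathcal C$, $B$ and $z=m_*+B\omega_*$ are constant. The coordinates of $\xi$ are independent with values $\pm\sigma$, and $E\xi=\theta_{\omega_*}$. The vector $\zeta$ is uniform and independent of $\xi$. We prove in the Appendix that this law belongs to $\mathcal P$, with $\beta_0=(v_{m_*},0,0)$.

Remark 4: On a ball of fixed radius about $\beta_0$, (3.4) reduces to

$$g(W,\beta)=\zeta+\beta-\beta_0+\delta^{-2}\|y\|^2\beta_0.$$

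Locally the problem is therefore almost that of a sparse mean. Conditions on the Jacobian and variance at the true value, such as restricted eigenvalue or irrepresentable conditions, cannot rule out the difficulty.

## 4. Discussion

Solving the full system first and imposing sparsity afterwards, as Zhang et al. (2010) do, may appear to be a limitation of one particular method. Theorems 1 and 2 show that, up to constants and unless NP = RP, no general polynomial-time method needs fewer observations when $s$ grows like a power of $d$. Sparsity improves the accuracy once $n$ is a large multiple of $d$, but does not reduce the order of the sample size at which estimation becomes tractable.

The lower bound is a worst-case statement over regular estimating equations. It does not say that the profiled score of a linear transformation model, or any other equation in current use, is hard. It says that a computational guarantee with $d\gg n$ must use more than smoothness, light tails and strong identification. Linearity and strong monotonicity are two properties that suffice. Theorem 1 is stated for averages of independent terms, and we have not verified its analogue for profiled scores.

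We have not matched the constants $M$ and $C(K)$, and the algorithm requires bounds on $s$ and $K$. We also do not know whether the threshold already appears for polynomial equations of fixed degree.

## APPENDIX. PROOFS OF THEOREMS

Until the end of the proof of Theorem 1, $C$ denotes a constant that depends only on $K$ and may change from line to line. Note that $1\le k\le d$. For $u\in\mathbb R^d$, let $|u|_t$ be the largest Euclidean norm of $t$ of its coordinates. Put

$$\lambda(r,b)=\sqrt{r/b}+r/b,\qquad \Gamma(r,b)=\lambda(r,b)+(1+d/r)^{1/2}\lambda(r,b)^2.$$

**LEMMA 1:** *Let $\bar X$ and $\bar Y$ be the means of two independent i.i.d. samples of size $b$ in $\mathbb R^d$. Suppose that $\|u'X_1\|_r\le Kr$ and $\|u'Y_1\|_r\le Kr$ for all unit $u$ and $r\ge1$. Then for $r\ge2$ and any unit $u$, each of*

$$|u'(\bar X-E\bar X)|\le C\lambda(r,b),\qquad |\bar X'\bar Y-(E\bar X)'(E\bar Y)|\le C\Gamma(r,b)$$

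*holds with probability at least $1-e^{-r}$.*

*Proof.* Let $X=\bar X-E\bar X$, $Y=\bar Y-E\bar Y$ and $\lambda=\lambda(r,b)$. Bernstein's inequality gives $\|u'X\|_r\le C\lambda$ and $\|u'Y\|_r\le C\lambda$. We bound $\|X\|$ by a standard Gaussian comparison. For an independent $\gamma\sim N(0,I_d)$,

$$E|\gamma_1|^r\,E\|X\|^r=E|\gamma'X|^r\le(C\lambda)^rE\|\gamma\|^r.$$

Since $\|\gamma_1\|_r\ge\sqrt r/C$ and $(E\|\gamma\|^r)^{1/r}\le\sqrt d+C\sqrt r$, we get $(E\|X\|^r)^{1/r}\le C(1+d/r)^{1/2}\lambda$. Conditioning on $X$ then gives $\|X'Y\|_r\le C(1+d/r)^{1/2}\lambda^2$. The cross terms $X'E\bar Y$ and $Y'E\bar X$ have $L_r$ norm at most $C\lambda$. Markov's inequality completes the proof. ∎

Fix $\beta\in\mathcal B$ and let $N(\beta)=S(\beta)-A(\beta)'G(\beta)$, computed from batches of size $b$. Take a $1/2$-net of the unit sphere on each support of size $t$. These nets have at most $(5ed/t)^t$ points in all. Applying Lemma 1 with $X_i=J(W_i,\beta)v$ for each net point $v$ gives

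$$P\{|N(\beta)|_t>C\Gamma(r,b)\}\le e^{-r/2}\qquad\text{for } r\ge2t\log(5ed/t). \tag{A.1}$$

The same bound holds for $U_I(\beta)-G(\beta)$, with $\lambda$ in place of $\Gamma$.

**LEMMA 2:** *With $t=\min(d,s+s')$, every $u\in\mathbb R^d$ satisfies $\|\Pi(u)-\beta_0\|\le(1+\nu)|u-\beta_0|_t$.*

*Proof.* The case $s'\ge d$ is trivial. Otherwise let $I$ be the union of $\mathscr A$ and the retained indices, and let $u_I$ be $u$ with the entries outside $I$ set to zero. The vector $u_I-\Pi(u)$ has at most $s$ nonzero entries, none larger in absolute value than any retained entry. At least $s'-s$ retained indices lie outside $\mathscr A$, and there $u$ agrees with $u-\beta_0$. Hence

$$\|u_I-\Pi(u)\|^2\le\frac{s}{s'-s}\|u_I-\beta_0\|^2\le\nu^2\|u_I-\beta_0\|^2.$$

Finally, $\|u_I-\beta_0\|\le|u-\beta_0|_t$. ∎

**Proof of Theorem 1.** Taking the constant in the sample size condition large makes $\epsilon_n$, or $\sqrt{k/n}$ in part (iv), as small as we wish. Each iteration uses new batches, so (A.1) applies conditionally on the current iterate whenever that iterate lies in $\mathcal B$.

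*Analysis of step 2.* Let $\Delta=\beta-\beta_0$ and suppose that $\|\Delta\|\le K^{-4}$. By (c2), $\|G(\beta)-A(\beta)\Delta\|\le K\|\Delta\|^2/2$. Also $\|I_d-A'A/(2K^2)\|\le1-4\nu$. Therefore

$$\|\Delta-A(\beta)'G(\beta)/(2K^2)\|\le(1-4\nu)\|\Delta\|+\|\Delta\|^2/4\le(1-2\nu)\|\Delta\|. \tag{A.2}$$

By Lemma 2, the next error $\Delta^+$ satisfies

$$\|\Delta^+\|\le(1-\nu)\|\Delta\|+|N(\beta)|_t. \tag{A.3}$$

For small $\epsilon_n$ we have $n\ge\epsilon_n^{-2}\ge8T_2^2$, so $b_j\ge n/(16j^2)$. At iteration $j$, apply (A.1) with $r=C_1jk$, where $C_1\ge8$ is large enough for (A.1). This gives $|N(\beta)|_t\le Cj^6\epsilon_n$, with total failure probability at most $\sum_je^{-4jk}\le e^{-k}/2$.

For small $\epsilon_n$ we also have $CT_2^6\epsilon_n\le\nu K^{-4}$. Then (A.3) keeps every iterate within $K^{-4}$ of $\beta_0$, and

$$\|\widehat\beta_n-\beta_0\|\le(1-\nu)^{T_2}+C\epsilon_n\sum_{j\ge1}(1-\nu)^{j-1}j^6\le C\epsilon_n.$$

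For parts (i) and (ii), it remains to show that the initial value satisfies $\|G(\beta)\|^2\le K^{-10}$ with probability at least $1-e^{-k}/2$. By (c2), it is then within $K^{-4}$ of $\beta_0$.

*Part (i).* We follow the argument of Polyak (1963). On $\mathcal B$, the gradient $A'G$ of $\|G\|^2/2$ is $2K^2$-Lipschitz, and $\|G\|/K\le\|A'G\|\le K^2$. Apply (A.1) with $t=d$ and $r$ a large multiple of $d$. If $n/d$ is large enough, then $\|N\|\le K^{-6}/2$ at each of the $T_1$ iterations that start in $\mathcal B$, with the required probability.

Each such step has length at most one. A step from a point with $\|\beta\|\le R$ thus ends at some $\beta^+\in\mathcal B$, and the descent inequality gives

$$\|G(\beta^+)\|^2\le\|G(\beta)\|^2-\frac{\|A'G\|^2-\|N\|^2}{2K^2}\le(1-4\nu)\|G(\beta)\|^2+\nu K^{-10}.$$

After $i$ steps, therefore, $\|G\|^2\le(1-4\nu)^i\|G(0)\|^2+K^{-10}/4$. By (c4), the new iterate again has norm at most $R$, so the induction continues. At $i=T_1$ the bound is below $K^{-10}$. Finally, $\epsilon_n\le2\sqrt{k/n}$ when $n\ge d$.

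*Part (ii).* A volume comparison on each support shows that the grid has at most $\binom ds C^s\le e^{Ck}$ points. Rounding $\beta_0$ toward zero gives a grid point within $K^{-6}/2$ of it, at which $\|G\|^2\le K^{-10}/4$. By Lemma 1 with $r$ a large multiple of $k$,

$$\big|D-\|G\|^2\big|\le C\epsilon_n\le K^{-10}/4$$

on the whole grid, with the required probability. The minimizer of $D$ then has $\|G\|^2\le3K^{-10}/4$.

*Parts (iii) and (iv).* If $G$ is affine, the quadratic term in (A.2) is absent. Under the condition of part (iv),

$$\|\Delta-K^{-3}G(\beta)\|^2\le(1-K^{-4})\|\Delta\|^2\le(1-2\nu)^2\|\Delta\|^2.$$

In both cases the contraction holds whenever $\|\Delta\|\le1$, and this ball contains the zero start. The analysis of step 2 applies with radius one. In part (iv), $\lambda$ replaces $\Gamma$. ∎

Rounding each iterate to $O(\log(nd))$ bits adds an error that can be absorbed in $N$. Apart from the grid start, the algorithm therefore runs in polynomial time whenever $g$ and $J$ can be evaluated in polynomial time.

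**Proof of Theorem 2.**

*Step 1: evaluating $g$.* Suppose that $\tau_m(x)\ge1/4$, and write $x=av_m+x_\perp$ with $x_\perp$ orthogonal to $v_m$. Then

$$a\ge\tfrac14+\delta^{-2}\|x_\perp\|^2\ge\|x_\perp\|/\delta,$$

so $a>0$ and $\|x/a-v_m\|\le\delta$. In each block $j$, pick the position of a largest entry of $x$. A block in which this is not $L_jm$ contributes at least $1/(2s_1)$ to $\|x/a-v_m\|^2$. At most $2\delta^2s_1$ blocks are therefore wrong, and $h$ applications of the decoder recover $m$.

Similarly, $\phi_\omega$ is supported in the ball $\|y-\theta_\omega\|^2\le2\delta^2$. On that ball at most $2\delta^2q$ signs of $y$ differ from those of $\theta_\omega$, so the decoder recovers $\omega$.

It follows that the closed sets $\{\tau_m\ge1/4\}$ are pairwise disjoint, and so are the supports of the $\phi_\omega$. Let $\widehat m$ and $\widehat\omega$ be decoded from a given $x$ and $y$. In a neighborhood of $(x,y)$, the only cutoffs that can be nonzero are those indexed by $\widehat m$ and $\widehat\omega$. Hence $g$ and $J$ are obtained by rational arithmetic in polynomial time, using the circuit only through the two values $\mathcal C(\widehat m)$ and $\mathcal C(z+B\widehat\omega)$.

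*Step 2: the laws belong to $\mathcal P$.* Fix $P_{\mathcal C,B,\omega_*}$. Drop the subscript $m_*$ and write $\theta=\theta_{\omega_*}$. Since $g$ is affine in $(\xi,\zeta)$, we obtain $G$ by substituting $(\theta,0)$. Put $\bar y=y-\Psi(x)\theta$. As $\|\theta\|=1$, we have $EQ=1-\|\bar y\|^2/\delta^2$. Wherever $\alpha(x)<1$ we have $\Psi(x)=1$, and so $y=\bar y+\theta$. Thus

$$G(\beta)=\big(x-\Phi(x,\bar y)\,v,\ \bar y,\ w\big), \tag{A.4}$$

$$\Phi(x,\bar y)=\{1-\alpha(x)\}F(\bar y+\theta)+\alpha(x)\,(1-\|\bar y\|^2/\delta^2).$$

Near $x=v$ we have $\alpha=1$ and $\Psi=0$, which gives the formula in Remark 4. Hence (c1) holds with $\beta_0=(v,0,0)$, and $A(\beta_0)=V=I_d$.

On any ball of fixed radius, the functions $\alpha$, $\Psi$, $F$ and $\Phi$ and their gradients are bounded and Lipschitz, with constants depending only on the radius. For $F$ this uses the disjoint supports, since at most two of its terms matter at any two points. We also have $0\le F\le1$. The second part of (c2) follows.

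For $\beta\in\mathcal B$, each random variable in (c3) has the form $e_0+e_1'\xi+e_2'\zeta$, where $e_0,e_1,e_2$ are nonrandom with norms bounded in terms of $R$. Since $\|E\xi\|=1$, Hoeffding's inequality gives (c3) with a constant depending only on $R$ and $\sigma$.

We next prove the first part of (c2). The sum $F$ contains $\phi_{\omega_*}$, so $F(\bar y+\theta)=1$ when $\|\bar y\|\le\delta$. For larger $\bar y$, the quantity $1-\|\bar y\|^2/\delta^2$ is negative. Hence $F(\bar y+\theta)\ge1-\|\bar y\|^2/\delta^2$ for all $\bar y$. Write $x=av+x_\perp$, so that $\tau=a-\delta^{-2}\|x_\perp\|^2$. With $x_\perp$ and $\bar y$ held fixed,

$$\frac{\partial}{\partial a}(a-\Phi)=1+4\chi'(4\tau-1)\big\{F(\bar y+\theta)-1+\|\bar y\|^2/\delta^2\big\}\ge1. \tag{A.5}$$

Take $\beta_1,\beta_2\in\mathcal B$ and let $\Delta=\|G(\beta_1)-G(\beta_2)\|$. By (A.4), the two points differ by at most $\Delta$ in each of $x_\perp$, $\bar y$, $w$ and $a-\Phi$. By (A.5),

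$$\begin{aligned}|a_1-a_2|&\le\big|a_1-\Phi(x_1,\bar y_1)-a_2+\Phi(a_2v+x_{1\perp},\bar y_1)\big|\\&\le\Delta+\big|\Phi(a_2v+x_{1\perp},\bar y_1)-\Phi(x_2,\bar y_2)\big|\le C_R\Delta,\end{aligned}$$

where $C_R$ depends only on $R$. Since $y=\bar y+\Psi(x)\theta$, it follows that $\|\beta_1-\beta_2\|\le C_R'\Delta$. This proves (c2). The argument applies to every radius, so $G$ is one-to-one on all of $\mathbb R^d$.

For (c4), note first that $G(0)=(0,-\theta,0)$. We always have $\Phi\le1$. If $a<0$, then $\alpha=0$ and $\Phi\ge0$. For either sign of $a$, therefore, $|a|\le|a-\Phi|+1$. Also $\|y\|\le\|\bar y\|+1$. Thus, for $\|\beta\|>4$,

$$\|G(\beta)\|\ge\|\beta\|-\sqrt2>2=\|G(0)\|+1.$$

*Step 3: simulating the data without $m_*$.* Fix $\mathcal C$ with unique solution $m_*$. In the *true experiment*, draw $B$ and $\omega_*$ uniformly and then draw $n$ observations from $P_{\mathcal C,B,\omega_*}$. The *simulated experiment* is the same, except that the common value $z$ is uniform and independent of everything else. It can be generated from $\mathcal C$ alone in expected polynomial time.

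We compare the two by the calculation behind the leftover hash lemma (Impagliazzo et al., 1989). The $\zeta_i$ are independent of the rest and have the same law in both experiments. Let $E_0$ denote expectation under the uniform law of $(B,z,\xi_1,\dots,\xi_n)$, with $\xi_i\in\{\pm\sigma\}^q$. Put

$$\Lambda_\omega=\prod_{i=1}^n\prod_{j=1}^q(1+\theta_{\omega,j}\,\xi_{ij}/\sigma^2).$$

The difference between the two densities with respect to the uniform law is

$$2^{-\ell'}\sum_\omega\Lambda_\omega\,\big\{2^\ell\,\mathbf 1(z+B\omega=m_*)-1\big\}.$$

Under $E_0$, the vectors $z+B\omega$ are uniform, pairwise independent, and independent of the $\xi_i$. The summands are therefore orthogonal. Moreover,

$$E_0\Lambda_\omega^2=\{1+1/(q\sigma^2)\}^{nq}\le e^{n/\sigma^2}\le e^{\rho q/4}.$$

By (3.3), the second moment of the difference is at most $2^{\ell-\ell'}e^{\rho q/4}\le e^{-\rho q/4}$. Hence the expectations of any statistic with values in $[-1,1]$ differ between the experiments by at most

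$$e^{-\rho q/8}\le e^{-\rho d/64}\le\kappa/(2d). \tag{A.6}$$

The last inequality holds for $c\le\rho/128$ and $s_0$ large, because $d\ge512s_0$.

*Step 4: the advantage of an informative procedure.* For $f\in[0,1]^d$, let $\bar f$ be the mean of its first $q$ coordinates, and define

$$\operatorname{adv}(f,m)=\frac1{s_1}\sum_{j=1}^{s_1}f_{(j,L_jm)}-\bar f\ \in[-1,1].$$

Under (3.2), let $f$ be the indicator of $\widehat{\mathscr A}$. Since $\bar f\le8|\widehat{\mathscr A}|/d$, we have $E\operatorname{adv}(f,m_*)\ge\kappa$ under every $P_{\mathcal C,B,\omega_*}$.

Under (3.1), let $f$ be $\widehat\beta$ with its coordinates clipped to $[0,1]$. Clipping does not increase the error, and

$$\|f-\beta_0\|^2\ge1+q\bar f^2-2\sqrt{s_1}\{\bar f+\operatorname{adv}(f,m_*)\}\ge1-\frac{s_1}{q}-2\sqrt{s_1}\operatorname{adv}(f,m_*).$$

As $s_1/q\le8s/d$, we get $E\operatorname{adv}(f,m_*)\ge\kappa/(2\sqrt{s_1})\ge\kappa/d$.

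In either case, average over $(B,\omega_*)$ and apply (A.6). For every circuit with a unique solution $m_*$, the simulated experiment satisfies

$$E_{\rm sim}\operatorname{adv}(f,m_*)\ge\kappa/(2d). \tag{A.7}$$

*Step 5: part (i).* Draw $m_*$ uniformly and let $\mathcal C$ be its indicator. Compare the simulated run with a run that uses the same random variables but has $\mathcal C\equiv0$. The second run is independent of $m_*$. Each $L_jm_*$ is uniform, so the expected advantage of that run is zero.

By Step 1, the second run consults the circuit at no more than $2T$ points. The two runs coincide unless one of these points is $m_*$, which has probability at most $2T2^{-\ell}$. Thus (A.7) gives $\kappa/(2d)\le4T2^{-\ell}$. Part (i) follows from (3.3).

*Step 6: part (ii).* We use two standard results; proofs of both are given by Arora and Barak (2009).

- *Valiant and Vazirani (1986).* Given a satisfiable formula on $\ell$ variables, one can append at most $\ell+1$ random parity constraints, in polynomial time, so that the result has exactly one solution with probability at least $1/(8\ell)$.
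- *Goldreich and Levin (1989).* Let $\pi:\mathbb F_2^\ell\to\{-1,1\}$ be a randomized procedure with $E\{\pi(u)(-1)^{u'm_0}\}\ge\gamma$ for uniform $u$. With a number of steps and calls to $\pi$ polynomial in $\ell/\gamma$, one can produce a list that contains $m_0$ with probability at least $1/2$.

Regard the given 3-SAT formula as having $\ell$ variables, and apply the first result. Suppose that this produces a circuit $\mathcal C_0$ with a unique solution $m_0$. For an invertible $\ell\times\ell$ matrix $\Omega$ over $\mathbb F_2$, the circuit $\mathcal C_\Omega(m)=\mathcal C_0(\Omega^{-1}m)$ has the unique solution $\Omega m_0$. Its size is $O(\ell^3)$, which is at most $d^4$ for $s_0$ large. Let $f$ be the output of the simulated run with $\mathcal C_\Omega$.

For $t\in\mathbb F_2^h$, put $\widehat f_j(t)=2^{-h}\sum_af_{(j,a)}(-1)^{t'a}\in[-1,1]$. Fourier inversion gives

$$\operatorname{adv}(f,\Omega m_0)=\frac1{s_1}\sum_{j=1}^{s_1}\sum_{t\ne0}\widehat f_j(t)\,(-1)^{(\Omega'L_j't)'m_0}.$$

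Average (A.7) over a uniform invertible $\Omega$. Since $2^h\le d$, there is a pair $(j,t)$ with $t\ne0$ such that

$$E\big\{\widehat f_j(t)\,(-1)^{(\Omega'L_j't)'m_0}\big\}\ge\kappa/(2d^2). \tag{A.8}$$

Because $L_j$ is surjective, $L_j't\ne0$. Hence $\Omega'L_j't$ is uniform on the nonzero vectors.

Define $\pi(0)=1$. For $u\ne0$, draw an invertible $\Omega$ uniformly subject to $\Omega'L_j't=u$, perform the simulated run, and let $\pi(u)$ be a random sign with mean $\widehat f_j(t)$. The draw is efficient. After a change of basis, it asks for a uniform invertible matrix with first column $u$, and a random completion of that column is invertible with probability above $1/4$. By (A.8), $\pi$ satisfies the Goldreich–Levin hypothesis with $\gamma=\kappa/(2d^2)$.

Run the Goldreich–Levin algorithm for each of the fewer than $d$ pairs $(j,t)$. Accept if a listed vector satisfies the original formula. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1/(16\ell)$. Repeating the whole process $O(\ell)$ times raises this probability above $3/4$. Each run of the procedure is limited to $T$ steps, so the expected total time is polynomial in $MdT/\kappa$. Stopping at a constant multiple of this bound leaves success probability at least $2/3$. ∎

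**Proof of Corollary 1.** For part (i), consider a formula on $N$ variables. Since $k\ge s\ge d^\eta$, we can choose $d$ polynomial in $N$ with $ck\ge N$. For large $d$ we have $d^{-a}\ge e^{-cd}$. Theorem 2(ii) then puts 3-SAT in RP.

For part (ii), note that $s\log(ed/s)$ is increasing in $s\le d$. The assumptions thus give $k(d)\le2k(d-1)$ and $k/\log d\to\infty$. Choose the least sufficiently large $d$ with $ck(d)\ge N$. For large $N$ we then have $k\le2N/c$ and $d\le e^{c'k}$. If $c'\le c$, Theorem 2(ii) applies with $T=1/\kappa=e^{c'k}$. It decides the formula in time $O(e^{6Cc'N/c})$, and finding $d$ takes time $e^{o(N)}$. For small $c'$ this contradicts the randomized exponential time hypothesis. ∎
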